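\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\DLap}{DLap}
\newcommand{\kmeans}{\textsf{$k$-means}\xspace}
\newcommand{\kmedian}{\textsf{$k$-median}\xspace}
\newcommand{\densestball}{\textsf{DensestBall}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\title{Differentially Private Clustering: \\ An Elementary Proof of the Tight Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

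\begin{document}
\maketitle

\begin{abstract}
Ghazi, Kumar, and Manurangsi showed that Euclidean \kmeans and \kmedian have efficient
differentially private algorithms with essentially the best non-private approximation ratio and a
small additive error. We give a short, self-contained proof of their theorem, for both pure and
approximate privacy. In low dimensions, it suffices to build a quadtree that splits a fixed number
of the heaviest cells at each level. For the reduction to $O(\log k)$ dimensions, which earlier
proofs import from Makarychev, Makarychev, and Razenshteyn, we give a one-page argument.

The same tools yield a short proof of the companion theorem on \densestball.
\end{abstract}

\section{Introduction}

Statistics computed from personal data can expose the individuals behind them. Differential Privacy
(DP)~\cite{DMNS06} limits this risk by requiring that no single input point has much effect on the
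distribution of the output. The guarantee has two parameters $\eps$ and $\delta$, and one speaks of
pure-DP or approximate-DP according to whether $\delta$ is zero or positive.

Clustering is often run on such data, and its private version has been studied at length
(e.g.,~\cite{FFKN09,NSV16,BDL17,KS18}). Ghazi, Kumar, and Manurangsi~\cite{GKM20} proved that
privacy costs essentially nothing in the approximation ratio. Their proof and its successors rest on
substantial machinery. In this work we prove the theorem from textbook privacy mechanisms, Gaussian
concentration, and the classical inequalities.

\paragraph{Clustering Formulations.}
The input is a multiset $X$ of $n$ points in the unit ball of $\R^d$. The cost of a set $C$ of $k$
centers is $\cost_X(C) := \sum_{x \in X} \min_{c \in C} \|x-c\|^p$, where $p=1$ for \kmedian and
$p=2$ for \kmeans. A \emph{$(w,t)$-approximation} is a solution of cost at most $w \cdot \opt + t$,
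where $\opt$ is the minimum cost. In \densestball we are given a radius $r$. If the fullest ball of
radius $r$ holds $T$ input points, a \emph{$(w,t)$-approximation} is a ball of radius $wr$ that
holds at least $T-t$ of them.

\paragraph{Main Results.}
We reprove the following results of~\cite{GKM20}, with no loss in approximation ratio, additive
error, or running time. Here $\alpha>0$ is any constant and $\tilde O$ hides logarithmic factors.

(i) Every polynomial-time $w$-approximation for \kmeans or \kmedian yields a polynomial-time DP
algorithm with ratio $w(1+\alpha)$. Its additive error is $\tilde O((kd+k^{O_\alpha(1)})/\eps)$ for
pure-DP and $\tilde O((k\sqrt d+k^{O_\alpha(1)})/\eps)$ for approximate-DP. This is the main theorem
(Theorem~\ref{thm:main}). Table~\ref{tab:compare} compares our proof with earlier ones.

(ii) \densestball has a polynomial-time DP algorithm with ratio $1+\alpha$ and additive error
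$\tilde O(d/\eps)$ for pure-DP and $\tilde O(\sqrt d/\eps)$ for approximate-DP
(Theorem~\ref{thm:ball}). Our proof of (i) does not use (ii).

\begin{table}[t]
\centering\small
\begin{tabular}{r|p{7.6cm}|l}
\hline
Reference & Low-dimensional step & Dimensionality reduction \\
\hline
\cite{GKM20} & lattice covers, sparse selection, repeated \densestball, exponential covers
  & cites \cite{MMR19} \\
\cite{Ngu20} & a private $O(1)$-approximation as a black box, run with many more centers
  & cites \cite{MMR19} \\
\cite{CGKM21} & a tree of lattice nets, with an adaptive threshold at each level
  & cites \cite{MMR19} \\
\cite{DHS24} & a private Mettu--Plaxton algorithm, then \cite{Ngu20}
  & cites \cite{MMR19} \\
\hline
This work & a quadtree of fixed width (Lemma~\ref{lem:low})
  & proved (Lemma~\ref{lem:dim}) \\
\hline
\end{tabular}
\caption{Routes to the ratio $w(1+\alpha)$. The works \cite{CGKM21,DHS24} reach it for \kmeans,
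and they also handle privacy models that we do not consider.}
\label{tab:compare}
\end{table}

\paragraph{Overview of the Framework.}
We keep the outline of~\cite{BDL17,GKM20}: project to $m=O_\alpha(\log k)$ dimensions, cluster
there privately, and compute a private center for each cluster in $\R^d$. The last step is standard
convex minimization. The first two are where the proof becomes shorter.

(i) \emph{Clustering in low dimensions.} We grow a quadtree, splitting at each level a fixed number
of cells with the largest noisy counts, and snap every point to its leaf. Snapping is cheap in a leaf
that is far from the centers. Few leaves are near the centers, and each of them is lighter than many
far cells, which pay for it. No preliminary approximate solution is needed.

(ii) \emph{Dimensionality reduction.} The clusters depend on the projection, so we must control all
partitions at once. We give each pair of points a weight, the product of their costs in an optimal
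solution. The pairs that the projection distorts have small total weight, and by Cauchy--Schwarz this
one number bounds the error in every possible cluster.

\paragraph{Related Work.}
The closest precedent for step (i) is the net tree of Chang et al.~\cite{CGKM21}, who also expand
heavy nodes and charge the error to cells far from the centers. Keeping a fixed number of quadtree
cells per level goes back to Indyk and Price~\cite{IP11}, and was used for private \kmedian in the
plane in~\cite{GHK23}. Snapping points and perturbing their counts is from~\cite{FFKN09}. Cubical
grids were set aside in~\cite{GKM20} as costing a factor $m^{O(m)}$. A volume bound familiar
from~\cite{IM98} shows that they cost only $2^{O_\alpha(m)}$, so lattices are unnecessary.

Step (ii) proves the part of the theorem of Makarychev et al.~\cite{MMR19} that we need. From their
proof we take the use of distorted pairs and the device of moving exceptional points to their optimal
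centers. The weighted count of pairs, combined with the reweighting of Weiszfeld~\cite{Wei37},
replaces their two main tools: a theorem on everywhere-sparse subgraphs and a robust Kirszbraun
theorem. We have not seen this argument elsewhere. A different route, through coresets, appears
in~\cite{CW22}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:kmeans} proves the main theorem,
Section~\ref{sec:ball} treats \densestball, and Section~\ref{sec:conc} concludes. The appendix proves
the known lemma on convex minimization, and extends the main theorem to every $p \ge 1$ and every
failure probability.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\cB(v,r)$ for a closed ball, and we treat copies of a point as distinct points. We assume
$n \ge 2$, $0<\alpha<1$, $0 \le \delta<1$, and $1/n \le \eps \le 1$. (For smaller $\eps$ all claims
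are trivial, and any $\eps=O(1)$ may be lowered to $1$.) The parameter $\gamma \in (0,1/4]$ will be a
small multiple of $\alpha$. To treat pure- and approximate-DP together, let
\[
\Delta := d \quad \text{if } \delta=0, \qquad\qquad
\Delta := \sqrt{d\ln(2/\delta)} \quad \text{if } \delta>0 .
\]
As in~\cite{GKM20}, algorithms may sample and compute with real numbers, and $n$ is
public.\footnote{Our privacy proofs hold for datasets of any size, and our accuracy proofs need only
$|X| \le n$. A noisy upper bound on $|X|$ can therefore serve as $n$.}

\paragraph{Differential Privacy (DP).}
An algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-DP} if
$\Pr[\mathcal M(X) \in S] \le e^\eps \Pr[\mathcal M(X') \in S]+\delta$ for every event $S$, whenever
$X$ and $X'$ differ by adding or removing one point. We use the following tools from~\cite{DR14}.
\begin{itemize}
\item \emph{Composition.} Privacy parameters add up over adaptively chosen mechanisms. Running a
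mechanism on each of several disjoint parts of the data costs as much as one run. Moreover, $d$
mechanisms that are each $(c\eps/\Delta)$-DP are together $(\eps,\delta)$-DP, for a small constant
$c>0$.
\item \emph{Noisy counts.} Let $\DLap(b)$ be the distribution on $\Z$ with mass proportional to
$e^{-|i|/b}$. Adding independent $\DLap(1/\eps)$ noise to the counts of disjoint sets is $\eps$-DP.
\item \emph{Exponential Mechanism.} Given a score $s$ of sensitivity $1$ on a finite set $\Gamma$,
choosing $z$ with probability proportional to $e^{\eps s(z)/2}$ is $\eps$-DP. With probability
$1-\beta$, the score of $z$ is within $O(\log(|\Gamma|/\beta)/\eps)$ of the maximum.
\end{itemize}
We also use private convex minimization~\cite{BST14}. For completeness,
Appendix~\ref{app:erm} gives a short proof by the localization method of~\cite{FKT20,ALD21}.

\begin{lemma}\label{lem:erm}
Let $f=\sum_{x \in X} f_x$, where each $f_x$ is convex and $O(1)$-Lipschitz on a ball
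$B \subseteq \R^d$ of radius $R$, with efficiently computable values and subgradients. There is a
polynomial-time $(\eps,\delta)$-DP algorithm that outputs $c \in B$ with
$\E f(c) \le \min_B f+O(R\Delta/\eps)$.
\end{lemma}

\paragraph{Clustering.}
In the main body, $1 \le p \le 2$. We work with $p$th roots of costs. Let
$\Phi_X(C) := \cost_X(C)^{1/p}$, and let $\Phi^*_X$ be its minimum over sets of $k$ centers. For a
partition $\cP=(P_1,\dots,P_k)$ of $X$, let
\[
\Phi(\cP) := \Big(\sum_{j=1}^k \min_{c \in \R^d} \sum_{x \in P_j} \|x-c\|^p\Big)^{1/p}.
\]
By Minkowski's inequality, moving each point $x$ by a distance $u_x$ changes each of these quantities
by at most $(\sum_x u_x^p)^{1/p}$.

\paragraph{Euclidean Geometry.}
We need three standard facts. The first is the concentration of a $\chi^2$ variable, and the second
is the usual formula for the variance.

\begin{fact}\label{fact:jl}
Let $G$ be an $m \times d$ matrix with independent $N(0,(1+\gamma)/m)$ entries. Call a pair $(u,v)$
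\emph{distorted} unless $\|u-v\| \le \|Gu-Gv\| \le (1+\gamma)\|u-v\|$. For $0<\theta<1/2$, there is
$m=O(\gamma^{-2}\log(1/\theta))$ such that each fixed pair is distorted with probability at most
$\theta$. Also, $\E\|Gv\|^{2p}=O_p(\|v\|^{2p})$.
\end{fact}

\begin{fact}\label{fact:var}
If points $x$ have weights $\lambda_x \ge 0$ with sum $\Lambda>0$ and weighted mean $\mu$, then for
every $z$,
\[
\sum_x \lambda_x\|x-\mu\|^2 \;=\; \sum_{x,y}\frac{\lambda_x\lambda_y}{2\Lambda}\|x-y\|^2
\;\le\; \sum_x \lambda_x\|x-z\|^2 .
\]
\end{fact}

\begin{fact}\label{fact:grid}
In a grid of cubes of diameter $D$ in $\R^m$, at most $(5(a+1))^m$ cubes meet a given ball of radius
$aD$.
\end{fact}
\begin{proof}
These cubes have volume $(D/\sqrt m)^m$ each. They lie in a ball of radius $(a+1)D$, whose volume is
at most $(\sqrt{2\pi e/m}\,(a+1)D)^m$, and $\sqrt{2\pi e}<5$.
\end{proof}

\section{Private \kmeans and \kmedian}\label{sec:kmeans}

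In this section we prove the main theorem. Its cases $\delta=0$ and $\delta>0$ give the two parts
of~\cite[Theorem 13]{GKM20}.

\begin{theorem}\label{thm:main}
Let $\cA$ be a polynomial-time, not necessarily private, $w$-approximation algorithm for Euclidean
\kmeans (resp., \kmedian).\footnote{If $\cA$ is randomized, we repeat it and keep the best solution,
so that it fails with probability at most $0.001$.} For every $\delta \ge 0$, there is an
$(\eps,\delta)$-DP algorithm for the same problem that runs in time $k^{O_\alpha(1)}\poly(nd)$ and,
with probability $0.99$, achieves ratio $w(1+\alpha)$ and additive error
\[
O\Big(\frac{k\Delta}{\eps}\Big)+O_{w,\alpha}\Big(\frac{k^{O_\alpha(1)}\log^5 n}{\eps}\Big).
\]
\end{theorem}

\subsection{A Private Algorithm in Low Dimensions}

We start with an algorithm whose time and error are exponential in the dimension. Cubes are
half-open, so splitting a cube partitions it.

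\begin{lemma}\label{lem:low}
Let $Y$ consist of at most $n$ points in a given cube of diameter $1$ in $\R^m$.
Algorithm~\ref{alg:tree} is $\eps$-DP and runs in time $\poly(n,k,\gamma^{-m})$. With probability
$0.998$, its output $Z$ satisfies
\[
\Phi_Y(Z) \le w^{1/p}\big((1+8\gamma)\Phi^*_Y+4t^{1/p}\big),
\qquad\text{where } t=k^2\gamma^{-O(m)}(\log^4 n)/\eps .
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Clustering in Low Dimensions.}\label{alg:tree}
\begin{algorithmic}[1]
\State $L \gets \lceil\log_2 n\rceil$ and $N \gets \lceil k(10/\gamma)^m\rceil$; the given cube is
the only cell of level $0$
\For{$\ell=0,\dots,L$}
\For{each cell $Q$ of level $\ell$}
\State $\tilde n(Q) \gets |Y \cap Q|+\DLap((L+1)/\eps)$, clipped to $[0,n]$
\EndFor
\If{$\ell<L$}
\State Take the $(L+1)N$ cells of level $\ell$ with the largest $\tilde n$ (all, if there are fewer)
\State Split each of them into $2^m$ equal cubes; these are the cells of level $\ell+1$
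\EndIf
\EndFor
\State $Y' \gets$ $\tilde n(Q)$ copies of the midpoint of $Q$, for each \emph{leaf} (unsplit cell) $Q$
\State \Return the centers $\cA(Y')$, each projected onto the closure of the given cube
\end{algorithmic}
\end{algorithm}

\begin{proof}
\textbf{Privacy and Running Time.}
The data is accessed only through $L+1$ rounds of noisy counts of disjoint cells, so the algorithm is
$\eps$-DP. There are at most $K := 1+L(L+1)N2^m$ cells and $|Y'| \le nK$, which gives the running
time.

\smallskip\noindent\textbf{Accuracy.}
With probability $0.998$, the call to $\cA$ succeeds and every count is accurate to within
$\tau=O(L\log K/\eps)$. Assume that this happens. Fix any set $C$ of $k$ centers in the closed cube,
and let $q(y)$ be the midpoint of the leaf containing $y$. We claim that
\begin{equation}\label{eq:snap}
\sum_{y \in Y}\|y-q(y)\|^p \le 2\gamma^p\cost_Y(C)+2\tau LN+1 .
\end{equation}
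A cell of level $\ell$ has diameter $2^{-\ell}$. Call it \emph{near} if it meets
$\cB(c,2^{-\ell}/\gamma)$ for some $c \in C$, and \emph{far} otherwise. By Fact~\ref{fact:grid}, each
level has at most $N$ near cells.

The leaves of level $L$ contribute at most $n2^{-L} \le 1$ to the sum. A point in a far leaf moves by
at most $\gamma$ times its distance to $C$, so the far leaves contribute at most
$\gamma^p\cost_Y(C)$.

It remains to consider a near leaf $Q$ of level $\ell<L$. Since $Q$ was not split, $(L+1)N$ other
cells of its level were. At least $LN$ of those are far, and each holds at least $|Y \cap Q|-2\tau$
points. Hence $\cost_Y(C) \ge LN\,(|Y \cap Q|-2\tau)\,(2^{-\ell}/\gamma)^p$, and $Q$ contributes at
most
\[
|Y \cap Q| \cdot 2^{-\ell p} \le \frac{\gamma^p\cost_Y(C)}{LN}+2\tau .
\]
There are at most $LN$ such leaves, which proves~\eqref{eq:snap}.

The multisets $q(Y)$ and $Y'$ differ in at most $K\tau$ points, each of cost at most $1$. Together
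with~\eqref{eq:snap} and Minkowski's inequality, this gives
\[
|\Phi_{Y'}(C)-\Phi_Y(C)| \le 2\gamma\,\Phi_Y(C)+t^{1/p}
\]
for all such $C$, with $t=O(K\tau)$, which is within the stated bound. Projecting centers onto the
cube increases neither cost. So the inequality applies both to $Z$ and to an optimal solution $C^*$
for $Y$, and
\[
(1-2\gamma)\Phi_Y(Z)-t^{1/p} \le \Phi_{Y'}(Z) \le w^{1/p}\,\Phi_{Y'}(C^*)
\le w^{1/p}\big((1+2\gamma)\Phi^*_Y+t^{1/p}\big).
\]
The lemma follows since $\gamma \le 1/4$ and $w \ge 1$.
\end{proof}

\subsection{Dimensionality Reduction}\label{sec:dim}

We next show that any good clustering of the projected points is a good clustering of $X$. Privacy
plays no role here. We abbreviate $\Phi^* := \Phi^*_X=\opt^{1/p}$.

\begin{lemma}\label{lem:dim}
Let $G$ be as in Fact~\ref{fact:jl}, with a suitable $m=O(\gamma^{-2}\log(k/\gamma))$. With
probability $0.997$:
\begin{itemize}
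\item[(a)] $\Phi^*_{GX} \le (1+2\gamma)\Phi^*$, and
\item[(b)] for every partition $\cP=(P_1,\dots,P_k)$ of $X$ and all $z_1,\dots,z_k \in \R^m$,
\[
\Phi(\cP) \le (1+\gamma)A+6\gamma\Phi^*,
\qquad\text{where } A := \Big(\sum_j\sum_{x \in P_j}\|Gx-z_j\|^p\Big)^{1/p}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix optimal centers $C^*$ for $X$. Let $c(x) \in C^*$ be nearest to $x$, and let
$r_x := \|x-c(x)\|$, so that $\sum_x r_x^p=\opt$. Call $x$ \emph{bad} if $(x,c)$ is distorted for
some $c \in C^*$. Consider the following events:
\begin{itemize}
\item[(E1)] no pair of points of $C^*$ is distorted;
\item[(E2)] $\sum_{x \text{ bad}}\big(r_x+\|Gx-Gc(x)\|\big)^p \le \gamma^p\opt$;
\item[(E3)] $W := \sum_{(x,y) \in X^2 \text{ distorted}} r_x^p\,r_y^p \le (\gamma^3\opt/(5k))^2$.
\end{itemize}
Let $\theta$ be as in Fact~\ref{fact:jl}. Then (E1) fails with probability at most $k^2\theta$. Each
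point is bad with probability at most $k\theta$, so by Cauchy--Schwarz the sum in (E2) has
expectation $O(\sqrt{k\theta})\opt$. Finally, $\E W \le \theta\opt^2$. Take $\theta$ to be a small
constant times $\gamma^6/k^2$. By Markov's inequality, all three events then hold with probability
$0.997$. The rest of the proof is deterministic.

For (a), use the centers $GC^*$. A point that is not bad has $\|Gx-Gc(x)\| \le (1+\gamma)r_x$, and by
(E2) the bad points add at most $\gamma\Phi^*$. We turn to (b).

\smallskip\noindent\textbf{Removing the Bad Points.}
Move each bad point $x$ to $c(x)$, keeping it in its part of $\cP$, and reset $r_x$ to $0$. (The
symbols $\opt$ and $\Phi^*$ keep their values.) By (E2), this changes each of $\Phi(\cP)$ and $A$ by
at most $\gamma\Phi^*$. It therefore suffices to prove, for the moved points, that
\begin{equation}\label{eq:goal}
\Phi(\cP) \le (1+\gamma)A+3\gamma\Phi^* .
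\end{equation}
The move does not increase $W$ or $\sum_x r_x^p$, and by (E1) no point is bad any more. So for all
$x,y$,
\[
\|x-y\| \le \|x-c(y)\|+r_y \le \|Gx-Gc(y)\|+r_y \le \|Gx-Gy\|+3r_y .
\]
By symmetry, we may replace $r_y$ on the right by $\min\{r_x,r_y\} \le \sqrt{r_xr_y}$. Hence
\begin{equation}\label{eq:pair}
\|x-y\| \le \|Gx-Gy\|+3\sqrt{r_xr_y} \cdot \mathbf 1[(x,y) \text{ is distorted}] .
\end{equation}

\smallskip\noindent\textbf{Choosing the Centers.}
Ignore empty parts. For $x \in P_j$, define
\[
\rho_x := \|Gx-z_j\|+\gamma r_x+\nu, \qquad\qquad \lambda_x := \rho_x^{\,p-2},
\]
where $\nu>0$ serves only to avoid division by zero. (For \kmeans, every $\lambda_x$ is $1$.) Let
$\Lambda_j$ be the total weight of $P_j$ and $\mu_j$ its weighted mean. Put
\[
V := \sum_j\sum_{x \in P_j}\lambda_x\|x-\mu_j\|^2, \qquad\qquad S := \sum_x\rho_x^p .
\]
Take the $\ell_2$-norm of~\eqref{eq:pair} over all pairs lying in a common part $P_j$, with weights
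$\lambda_x\lambda_y/(2\Lambda_j)$. The triangle inequality and Fact~\ref{fact:var}, used in both
$\R^d$ and $\R^m$, give
\begin{equation}\label{eq:var}
\sqrt V \le \Big(\sum_j\sum_{x \in P_j}\lambda_x\|Gx-z_j\|^2\Big)^{1/2}
+3\Big(\sum_j\frac{E_j}{2\Lambda_j}\Big)^{1/2},
\qquad E_j := \sum_{\substack{x,y \in P_j\\ \text{distorted}}}\lambda_x\lambda_y\,r_xr_y .
\end{equation}
The first term is at most $\sqrt S$. For the second, write each summand of $E_j$ as $(r_xr_y)^{p/2}$
times $\lambda_x\lambda_y(r_xr_y)^{1-p/2}$. Cauchy--Schwarz and the bound
$\lambda_xr_x^{2-p}=(r_x/\rho_x)^{2-p} \le 1/\gamma$ give
\[
E_j \le \sqrt W\sum_{x \in P_j}\lambda_x^2\,r_x^{2-p} \le \sqrt W\,\Lambda_j/\gamma .
\]
Thus $\Lambda_j$ cancels, and (E3) yields
$\sqrt V \le \sqrt S+3\big(k\sqrt W/(2\gamma)\big)^{1/2} \le \sqrt S+\gamma\sqrt{\opt}$.

Finally, $\sum_j\sum_{x \in P_j}\|x-\mu_j\|^p \le V^{p/2}S^{1-p/2}$ by H\"older's inequality. (This
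is an identity for $p=2$, and Cauchy--Schwarz for $p=1$.) Therefore
\[
\Phi(\cP) \le \big(\sqrt S+\gamma\sqrt{\opt}\big)\,S^{1/p-1/2}
\le S^{1/p}+\gamma\max\{S,\opt\}^{1/p} \le (1+\gamma)S^{1/p}+\gamma\Phi^* .
\]
Since $S^{1/p} \le A+\gamma\Phi^*+n\nu$, letting $\nu \to 0$ proves~\eqref{eq:goal}.
\end{proof}

\subsection{Putting Things Together}\label{sec:together}

Algorithm~\ref{alg:main} combines the two lemmas. In it, $R$ is a large constant times
$\sqrt{\log(nm)}$.

\begin{algorithm}[ht]
\caption{Private \kmeans and \kmedian.}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $G$ as in Lemma~\ref{lem:dim}, and let $Y \gets GX \cap [-R,R)^m$
\State $Z=(z_1,\dots,z_k) \gets$ Algorithm~\ref{alg:tree} on $Y$, scaled to the cube $[-R,R)^m$, with
budget $\eps/2$
\For{$j=1,\dots,k$}
\State $P_j \gets$ the points $x \in X$ for which $z_j$ is nearest to $Gx$ (ties go to the least index)
\State $c_j \gets$ Lemma~\ref{lem:erm} on $P_j$, with $f_x(c)=\|x-c\|^p$, $B=\cB(0,1)$, and budget
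$(\eps/2,\delta)$
\EndFor
\State \Return $c_1,\dots,c_k$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Privacy and Running Time.}
For every fixed $G$, the computation of $Z$ is $(\eps/2)$-DP. Given $G$ and $Z$, an input point
affects only one part $P_j$. The algorithm is therefore $(\eps,\delta)$-DP. We will take
$\gamma=\Theta(\alpha)$. Then $\gamma^{-m}=O_\alpha(k^{O_\alpha(1)})$, which gives the running time.

\smallskip\noindent\textbf{Accuracy.}
Each coordinate of each $Gx$ is a centered Gaussian of variance at most $2$, so $Y=GX$ with
probability $0.999$. The cube has diameter $2R\sqrt m$, so scaling turns the error $t$ of
Lemma~\ref{lem:low} into $t'=(2R\sqrt m)^p\,t=O_\alpha(k^{O_\alpha(1)}(\log^5 n)/\eps)$. By
Lemma~\ref{lem:dim}(b), then Lemmas~\ref{lem:low} and~\ref{lem:dim}(a), the partition
$\cP=(P_1,\dots,P_k)$ satisfies
\[
\Phi(\cP) \le (1+\gamma)\Phi_{GX}(Z)+6\gamma\Phi^*
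\le w^{1/p}\big((1+O(\gamma))\Phi^*+5(t')^{1/p}\big).
\]
Raise this to the power $p$, using $(a+b)^p \le (1+\gamma)^pa^p+(1+1/\gamma)^pb^p$. If $\gamma$ is a
small enough multiple of $\alpha$, we obtain
$\Phi(\cP)^p \le w(1+\alpha)\opt+O_{w,\alpha}(t')$.

Each $P_j$ has an optimal center in the unit ball, where $f_x$ is $4$-Lipschitz. By
Lemma~\ref{lem:erm}, the nonnegative excess $\sum_j\sum_{x \in P_j}\|x-c_j\|^p-\Phi(\cP)^p$ has
expectation $O(k\Delta/\eps)$. By Markov's inequality, it is $O(k\Delta/\eps)$ with probability
$0.999$. The failure probabilities sum to at most $0.007$.
\end{proof}

\section{Private \densestball}\label{sec:ball}

The tools of Section~\ref{sec:prelim} also suffice for~\cite[Theorem 6]{GKM20}.

\begin{theorem}\label{thm:ball}
There is an $(\eps,\delta)$-DP algorithm for \densestball that runs in time
$(nd)^{O_\alpha(1)}\poly\log(1/r)$ and, with probability $0.99$, achieves ratio $1+\alpha$. Its
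additive error is $O_\alpha(\frac d\eps\log\frac dr)$ if $\delta=0$, and
$O_\alpha(\frac{\sqrt d}{\eps}\poly\log\frac{nd}{\delta})$ if $\delta>0$.
\end{theorem}

We assume $(1+\alpha)r<1$, since otherwise the unit ball is a solution. In particular,
$\log(d/r)=\Omega_\alpha(1)$. Let $\gamma=\alpha/4$ and $r'=(1+2\gamma)r$.

\subsection{An Algorithm with Error Logarithmic in $1/r$}

Algorithm~\ref{alg:ball} finds the cluster as in~\cite{GKM20}, with a cubical grid in place of their
lattice, and it uses their way of sampling from the Exponential Mechanism. It then finds the center
by a coordinatewise median followed by one convex minimization. (See~\cite{MS22} for an iterative
method for the latter task.)

\begin{algorithm}[ht]
\caption{Private \densestball.}\label{alg:ball}
\begin{algorithmic}[1]
\State Draw $G$ as in Fact~\ref{fact:jl} with $\theta=0.001/(n+2)^2$; if $m>d$, use $G=I$ and $m=d$
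instead
\State $z \gets$ Exponential Mechanism on $\Gamma=\frac{\gamma r}{\sqrt m}\Z^m \cap [-2,2]^m$, with
score $s(z)=|GX \cap \cB(z,r')|$ \label{line:z}
\State $P \gets \{x \in X : \|Gx-z\| \le r'\}$
\State $\tilde P \gets P$, with every coordinate rounded toward zero to a multiple of $r/\sqrt d$
\For{$i=1,\dots,d$} \label{line:loop}
\State $b_i \gets$ Exponential Mechanism on $\frac{r}{\sqrt d}\Z \cap [-1,1]$, where $v$ has score
\Statex \hspace{4em} $\min\big\{|\{y \in \tilde P : y_i \le v\}|,\ |\{y \in \tilde P : y_i \ge v\}|\big\}$
\EndFor
\State $c \gets$ Lemma~\ref{lem:erm} on $P$, with $f_x(c)=\max\{0,\|x-c\|-r'\}$ and $B=\cB(b,5r)$
\label{line:c}
\State \Return $\cB(c,(1+\alpha)r)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ball}
Algorithm~\ref{alg:ball} can be run with $(\eps,\delta)$-DP in time
$(nd)^{O_\alpha(1)}\poly\log(1/r)$. With probability $0.996$, its additive error is
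$O_\alpha\big((\min\{d,\log n\}+\Delta)\log(d/r)/\eps\big)$.
\end{lemma}

\begin{proof}
\textbf{Privacy.}
Given $G$ and $z$, neighboring inputs yield equal or neighboring sets $P$. We give a third of the
budget each to Line~\ref{line:z}, the loop on Line~\ref{line:loop}, and Line~\ref{line:c}. Each
iteration of the loop then has budget $\Theta(\eps/\Delta)$.

\smallskip\noindent\textbf{Running Time.}
Only Line~\ref{line:z} needs comment. View $\Gamma$ as a set of midpoints of grid cubes of diameter
$\gamma r$. By Fact~\ref{fact:grid}, each ball $\cB(Gx,r')$ meets $\gamma^{-O(m)}=n^{O_\alpha(1)}$
cubes, and a search through adjacent cubes lists them. So we can list all points of positive score.
Writing the sampling weight as $e^{\eps s(z)/6}=1+(e^{\eps s(z)/6}-1)$ expresses the distribution as
an explicit mixture of the uniform distribution on the product set $\Gamma$ and a distribution on the
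list.

\smallskip\noindent\textbf{Accuracy.}
We condition on four events, each of probability at least $0.999$. Let $\cB(c^*,r)$ hold $T$ points,
where we may take $\|c^*\| \le 1$. The first event is that no pair in $X \cup \{c^*,0\}$ is
distorted. Then rounding $Gc^*$ toward zero gives a point of $\Gamma$ with score at least $T$. The
second event is that Line~\ref{line:z} succeeds, so that $|P| \ge T-O_\alpha(m\log(d/r)/\eps)$.

The third event is that every $b_i$ has score at least $|P|/2-u$, where
$u=O_\alpha(\Delta\log(d/r)/\eps)$. Here we use that a median has score at least $|P|/2$. If
$|P|<4u$, then $T$ is within the allowed error and any output is valid. So assume that all these
scores are at least $|P|/4$.

Let $\cB(o,\rho)$ be the smallest ball containing $P$. Its center is a convex combination
$\sum_x\lambda_xx$ of points of $P$ on its boundary. By Fact~\ref{fact:var},
\[
\rho^2=\tfrac12\sum_{x,y}\lambda_x\lambda_y\|x-y\|^2
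\le \tfrac12\sum_{x,y}\lambda_x\lambda_y\|Gx-Gy\|^2
\le \sum_x\lambda_x\|Gx-z\|^2 \le (r')^2 .
\]
For each $i$, at least a quarter of the points $y \in \tilde P$ satisfy $|y_i-o_i| \ge |b_i-o_i|$.
Squaring and summing over $i$ gives
\[
\|b-o\|^2 \le \frac{4}{|P|}\sum_{y \in \tilde P}\|y-o\|^2 \le 4(r'+r)^2 \le (5r)^2 .
\]
Thus $o \in B$, and the objective $f$ on Line~\ref{line:c} has $f(o)=0$. The fourth event, given by
Lemma~\ref{lem:erm} and Markov's inequality, is that $f(c)=O(r\Delta/\eps)$. Every point of $P$
outside the output ball adds at least $\gamma r$ to $f(c)$, so there are $O_\alpha(\Delta/\eps)$ such
points.
\end{proof}

\subsection{Finishing Steps}

For approximate-DP we remove the dependence on $r$ by two standard devices, a randomly shifted grid
(cf.~\cite{NSV16}) and a thresholded histogram~\cite{KKMN09}.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
For $\delta=0$, use Lemma~\ref{lem:ball}. For $\delta>0$, partition $\R^d$ by a uniformly shifted
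grid of side $2000dr$ and proceed as follows.
\begin{enumerate}
\item Add $\DLap(1/\eps)$ to the count of each nonempty cell, and keep the cells whose noisy count
exceeds $1+\ln(1/\delta)/\eps$.
\item Run Algorithm~\ref{alg:ball} on the points of each kept cell, after translating and scaling the
cell into the unit ball. The radius $r$ becomes $1/(1000d^{3/2})$.
\item Choose one of the resulting balls by the Exponential Mechanism, scoring a ball by the number of
input points in it. (If there is none, output any fixed ball.)
\end{enumerate}
Step 1 is $(\eps,\delta)$-DP, since a new point either raises one count by $1$ or creates a cell that
is kept with probability at most $\delta$. The cells are disjoint, so the whole procedure is
$(3\eps,2\delta)$-DP, and we rescale $\eps$ and $\delta$.

With probability $0.999$, a fixed optimal ball lies within one cell. With probability $0.999$ that
cell is kept, unless $T=O(\log(2/\delta)/\eps)$, in which case any output is valid. With probability
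$0.996$, Step 2 loses $O_\alpha((\log n+\Delta)\log(2d)/\eps)$ points in that cell. With probability
$0.999$, Step 3 loses $O((\log n)/\eps)$ more.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:conc}

We gave elementary proofs of the tight approximation ratios of~\cite{GKM20} for \kmeans, \kmedian,
and \densestball. We did not revisit the fixed-parameter variants or the applications in that paper.
The term $k^{O_\alpha(1)}$ in Theorem~\ref{thm:main} comes from the number of quadtree cells. It
would be interesting to know whether an equally simple algorithm can make the additive error nearly
linear in $k$ while keeping the ratio $w(1+\alpha)$.

\appendix

\section{Private Convex Minimization}\label{app:erm}

The proof below is the localization argument of~\cite{FKT20,ALD21}, applied to a finite sum. Recall
that a vector in $\R^d$ of $\ell_2$-sensitivity $\sigma$ can be released with $(\eps,\delta)$-DP by
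adding noise $\xi$ with $\E\|\xi\|^2=O(\sigma^2\Delta^2/\eps^2)$. For $\delta>0$ the noise is
Gaussian. For $\delta=0$ it has density proportional to $e^{-\eps\|\xi\|/\sigma}$, that is, a uniform
direction and a Gamma-distributed length.

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
By scaling, assume that $B=\cB(0,1)$ and that each $f_x$ is $1$-Lipschitz. Let $c_0=0$,
$I=\lceil\log_2 n\rceil$, and $\eta_i=10^{-i}\eps/\Delta$. For $i=1,\dots,I$, use the ellipsoid
method to find $a_i \in B$ that minimizes
\[
F_i(c) := f(c)+\|c-c_{i-1}\|^2/\eta_i
\]
up to an additive $\eta_i$. Release $a_i$ by adding noise, with budget $(2^{-i}\eps,2^{-i}\delta)$,
and let $c_i$ be the projection of the result onto $B$. The output is $c_I$.

\smallskip\noindent\textbf{Privacy.}
By strong convexity, the exact minimizer $a$ of $F_i$ satisfies
$F_i(c) \ge F_i(a)+\|c-a\|^2/\eta_i$ on $B$. In particular, $\|a_i-a\| \le \eta_i$. Let $a'$ be the
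minimizer of $F_i+f_x$. Adding the inequalities for $a$ and $a'$ gives
$2\|a-a'\|^2/\eta_i \le f_x(a)-f_x(a') \le \|a-a'\|$. So $a_i$ has sensitivity at most $3\eta_i$, and
we calibrate the noise to this. The budgets sum to at most $(\eps,\delta)$.

\smallskip\noindent\textbf{Accuracy.}
For $i \ge 1$ we have $\E\|c_i-a_i\|^2=O(i\,4^i\eta_i^2\Delta^2/\eps^2)=O(20^{-i})$. Let $a_0$
minimize $f$ on $B$, so that the bound $O(20^{-i})$ also holds for $i=0$. Since
$f(a_i) \le F_i(a_i) \le F_i(a_{i-1})+\eta_i$,
\[
\E f(a_i)-\E f(a_{i-1}) \le \E\|a_{i-1}-c_{i-1}\|^2/\eta_i+\eta_i=O(2^{-i}\Delta/\eps).
\]
Sum over $i$, and add $\E f(c_I)-\E f(a_I) \le n \cdot O(20^{-I/2})=O(1)$.
\end{proof}

\section{Other Exponents and Failure Probabilities}

The appendix of~\cite{GKM20} states the main theorem for every fixed $p \ge 1$ and every failure
probability $\beta$. Our proof gives these extensions as well.

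\paragraph{Exponents $p>2$.}
Constants and the exponent of $\log n$ may now depend on $p$. With this convention, the only argument
that changes is the proof of~\eqref{eq:goal}. Take $\theta$ to be a small constant times
$(\gamma/k)^{2p}$, and replace (E3) by $W \le (\gamma\Phi^*/k)^{2p}$. The three events again hold
with probability $0.997$.

Fix a part $P_j$, and let $\mu$ be its optimal center. Put $V=\sum_{x \in P_j}\|x-\mu\|^p$ and
$A_j=(\sum_{x \in P_j}\|Gx-z_j\|^p)^{1/p}$. We show that $V^{1/p} \le A_j+3W^{1/(2p)}$, and may
assume $V>0$. Use the weights $\lambda_x=\|x-\mu\|^{p-2}$. The gradient of the cost vanishes at
$\mu$, so $\mu$ is the weighted mean of $P_j$. Moreover, $V=\sum_{x \in P_j}\lambda_x\|x-\mu\|^2$ and
$\|\lambda\|_{p/(p-2)}=V^{1-2/p}$. H\"older's inequality gives
\begin{align*}
\sum_{x \in P_j}\lambda_x\|Gx-z_j\|^2 &\le V^{1-2/p}A_j^2, \\
E_j \le W^{1/p}\,\|\lambda\|_{p/(p-1)}^2
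&\le W^{1/p}\,\|\lambda\|_1\,\|\lambda\|_{p/(p-2)}=W^{1/p}\Lambda_jV^{1-2/p}.
\end{align*}
Inequality~\eqref{eq:var} holds for any nonnegative weights, and for the single part $P_j$ it now
yields the claim. By Minkowski's inequality over the parts,
$\Phi(\cP) \le A+3kW^{1/(2p)} \le A+3\gamma\Phi^*$, which implies~\eqref{eq:goal}.

\paragraph{Failure Probability $\beta$.}
Run $J=\lceil\log_2(2/\beta)\rceil$ independent copies of Algorithm~\ref{alg:main}, each with budget
$(\eps/(2J),\delta/J)$. With probability $1-\beta/2$, at least one copy succeeds. All centers lie in
the unit ball, so the score $-\cost_X(C)/2^p$ has sensitivity $1$. Choosing among the $J$ solutions
by the Exponential Mechanism with budget $\eps/2$ adds $O_p(\log(J/\beta)/\eps)$ to the error, with
probability $1-\beta/2$. In total, the additive error grows by a factor of $\poly\log(2/\beta)$.

\end{document}
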